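# The leading constant of the minimax excess risk in robust estimation of a high-dimensional Gaussian mean

Claude

*Autonomous unpublished manuscript*

We consider $n$ Gaussian vectors in dimension $p$, a fraction $\varepsilon$ of which have arbitrarily shifted means. Minasyan (2022) showed that the excess risk caused by these outliers can be made to vanish if $p=O(n)$ and $\varepsilon p^{1/4}\log^{1/2}\varepsilon^{-1}\to0$. We determine its size, including the leading constant, when the dimension grows polynomially. Let $\varepsilon n=n^{\alpha+o(1)}$ and $p=n^{\beta+o(1)}$, with $0\le\beta<\alpha<(1+\beta)/2$. We show that the minimax excess risk is equivalent to $\frac\kappa2\varepsilon^2\sqrt{n/p}\,\log n$, where $\sqrt\kappa$ is the larger of a sparse detection boundary and the value of an extremal problem for subharmonic functions. The equivalence is proved for every $\beta$ when $\alpha\ge3/7$, and in further regions when $\alpha<3/7$. In the remaining window our upper and lower bounds differ by at most 7%.

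Keywords: Excess risk, Mean-shift outliers, Sharp minimax constant.

AMS subject classification: 62F35, 62C20.

## 1 Introduction

Most work on robust estimation of a Gaussian mean concerns the order of the risk. See Chen et al. (2018) for Huber's model, and Collier and Dalalyan (2019), Kotekal and Gao (2024) and Diakonikolas et al. (2025) for mean-shift outliers. Minasyan (2022) introduced a finer criterion, the excess over the outlier-free risk $\sqrt{p/n}$. He proved that it vanishes for group hard thresholding when $p=O(n)$ and $\varepsilon p^{1/4}\log^{1/2}\varepsilon^{-1}\to0$. The analysis of iterative reweighting by Dalalyan and Minasyan (2022) bounds the excess risk by a multiple of
$$\sqrt{\varepsilon p/n}+\sqrt\varepsilon\,(p/n)^{1/4}+\varepsilon\log^{1/2}\varepsilon^{-1}.$$
A closely related task is to estimate the sum of the shifts. Collier et al. (2017) found its minimax rate for $p=1$, and Collier and Dalalyan (2019) gave upper and lower bounds for general $p$.

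An elementary first result, Theorem 1, replaces Minasyan's conditions by a necessary and sufficient one. The main result, Theorem 2, gives the leading constant of the minimax excess risk. Throughout the range it covers, the excess risk is smaller than the bound above by a power of $n$. These results are statistical: our estimators use the value of $\varepsilon$ and, unlike thresholding, are not claimed to be computationally efficient.

The observations are
$$Y_i=\mu+\theta_i+\xi_i,\qquad \xi_i\overset{\rm iid}\sim\mathcal N(0,I_p),\qquad i=1,\dots,n.\tag{1}$$
The deterministic vectors $\theta_i$ vanish outside a set $\mathcal O$ of cardinality $s=\varepsilon n$. Write $\Theta=[\theta_1\dots\theta_n]$, $\Xi=[\xi_1\dots\xi_n]$ and $L=\sum_i\theta_i$. The minimax excess risk is
$$\mathcal E=\mathcal E(n,p,\varepsilon)=\inf_{\widehat\mu}\sup_{\mu,\Theta}\big(\mathbb E\|\widehat\mu-\mu\|^2\big)^{1/2}-\sqrt{p/n},$$
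where the norm is Euclidean. Randomized estimators may be allowed, since averaging over the randomization does not increase the risk. We define $\Delta\ge0$ by
$$\mathcal E=\sqrt{p/n+\Delta/n^2}-\sqrt{p/n}.\tag{2}$$
Throughout, $\Lambda=\log n$, $\phi$ is the standard normal density, and $\operatorname{mmse}(U\mid V)=\mathbb E\|U-\mathbb E[U\mid V]\|^2$.

## 2 Directional Trimming

We first relate $\Delta$ to the estimation of $L$. The connection appears, up to a factor of two in the total squared risk, in Collier and Dalalyan (2019).

**Lemma 1.** *(a) Every estimator $\widehat L$ satisfies $\Delta\le\sup_{\mu,\Theta}\mathbb E\|\widehat L-L\|^2$.*

*(b) For every prior on matrices with at most $s$ nonzero columns and bounded $L$, we have $\Delta\ge\operatorname{mmse}(L\mid\Theta+\Xi)$.*

*Proof.* (a) Let $Z\sim\mathcal N(0,I_p)$ be independent of the data. The vectors $Y_i'=Y_i-\bar Y+Z/\sqrt n$ follow (1) with $\mu$ replaced by $-L/n$, and they are independent of $\bar\xi$. The estimator $\bar Y-\widehat L(Y')/n$ has error $\bar\xi+(L-\widehat L(Y'))/n$, which proves (a).

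(b) Put $\mu=\nu-L/n$ with an independent $\nu\sim\mathcal N(0,KI_p)$. The pair $(\nu,\bar Y)$ is independent of $(\Theta,(Y_i-\bar Y)_i)$, and the residuals are functions of $\Theta+\Xi$. The Bayes risk for $\mu$ is therefore at least $p/(n+1/K)+n^{-2}\operatorname{mmse}(L\mid\Theta+\Xi)$. Let $K\to\infty$. □

For a unit vector $u$, let $M(u)$ be the average of the numbers $\langle u,Y_i\rangle$ after the $s$ largest and the $s$ smallest are removed. Let $\widehat\mu_{\rm TM}$ minimize $\nu\mapsto\sup_u|\langle u,\nu\rangle-M(u)|$, and put $\widehat L_{\rm TM}=n(\bar Y-\widehat\mu_{\rm TM})$. This is a variant of the trimmed mean of Lugosi and Mendelson (2021).

**Theorem 1.** *For $1\le s\le n/4$ and a universal constant $C$,*
$$sp\le\Delta\le C\big(sp+s^2\log(n/s)\big).$$
*If $\varepsilon\to0$, then $\mathcal E\to0$ if and only if $\varepsilon^2p/n\to0$.*

*Proof.* Let $\Gamma=\max_{|S|=2s}\|\sum_{i\in S}\xi_i\|$, and note that $2s\|\bar\xi\|\le\Gamma$. Changing $s$ numbers moves each order statistic by at most $s$ ranks. Hence $M(u)-\langle u,\mu\rangle$ lies between the averages of the $n-2s$ smallest and the $n-2s$ largest of the $\langle u,\xi_i\rangle$. This gives $|M(u)-\langle u,\mu+\bar\xi\rangle|\le4\Gamma/n$, and so
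$$\|\widehat L_{\rm TM}-L\|=n\|\widehat\mu_{\rm TM}-\mu-\bar\xi\|\le8\Gamma.\tag{3}$$
By Gaussian concentration and a union bound,
$$\mathbb P\Big(\Gamma>\sqrt{2s}\,\big(\sqrt p+2\sqrt{s\log(en/2s)}+x\big)\Big)\le e^{-x^2/2},\qquad x>0.\tag{4}$$
Lemma 1(a) now gives the upper bound.

Taking $\theta_i=-\mu$ for $i\le s$ leaves only $n-s$ informative observations. The minimax squared risk is thus at least $p/(n-s)$, so $\Delta\ge sp$. Together the two bounds give
$$\tfrac12\varepsilon\sqrt{p/n}\le\mathcal E\le C\varepsilon\big(\sqrt{p/n}+\log^{1/2}\varepsilon^{-1}\big).\qquad\square$$

## 3 Leading Constant

From now on $n\to\infty$ and
$$s=n^{\alpha+o(1)},\qquad p=n^{\beta+o(1)},\qquad 0\le\beta<\alpha<(1+\beta)/2.\tag{5}$$
The last inequality says that $\varepsilon$ is polynomially smaller than $\sqrt{p/n}$. In the excluded case $\beta>\alpha$, Theorem 1 already gives $\Delta\asymp sp$. Put $\ell=1-\alpha$ and $B=\alpha-\beta$, so that $0<B<\ell$.

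The result involves three numbers. The first is
$$t_0=\begin{cases}\sqrt{\ell-B},&B\ge\ell/3,\\ \sqrt{2\ell+2B}-\sqrt{2B},&B<\ell/3.\end{cases}$$
The amplitude $t_0\sqrt\Lambda$ is the detection boundary of Ingster (1997) for $s/p$ signals among $n/p$ scalar observations.

For the second, write $z=x+iy$. Call $(c_1,c_2)$ *admissible at* $t>0$ if some subharmonic function $u$ on $\mathbb C$ satisfies
$$u(t)=0,\qquad u\le0\ \text{ on }\mathbb R,\qquad 2u(z)\le y^2+\min(x^2-c_1,\,c_2).\tag{6}$$
Let $t_1$ be the infimum of the $t$ at which $(1-2\alpha,\alpha)$ is admissible. It does not depend on $\beta$.

For the third, call $(a,b)\in\mathbb R_+^2$ *visible* if there is a *witness* $(x,y)\in\mathbb R_+^2$ such that
$$(x-a)^2+(y-b)^2\le\min\Big\{2B,\ B+\frac{y^2}2,\ B-\ell+\frac{x^2+y^2}2\Big\}.\tag{7}$$
Call it *strictly visible* if the inequality can be made strict. Let $b_*(a)$ be the least $b$ for which $(a,b)$ is visible, and put $t_*^2=t_1^2+b_*(t_1)^2$.

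**Theorem 2.** *Under (5),*
$$(t_0\vee t_1)^2\le\liminf\frac{2\,\mathcal E}{\varepsilon^2\sqrt{n/p}\,\log n}\le\limsup\frac{2\,\mathcal E}{\varepsilon^2\sqrt{n/p}\,\log n}\le t_*^2.\tag{8}$$
*The two bounds coincide in each of the following cases:*

1. *$\alpha\ge3/7$;*
2. *$3\alpha\ge1+2\beta$;*
3. *$\beta=0$;*
4. *$\beta$ is sufficiently close to $\alpha$, for any given $\alpha$.*

*In all cases $t_*^2\le1.07\,(t_0\vee t_1)^2$.*

By Lemma 2 below, $t_1=0$ for $\alpha\ge1/2$, so the constant is then explicit. For example, if $\alpha\ge1/2$ and $4\alpha\ge1+3\beta$, then
$$\mathcal E\sim\frac{\varepsilon^2}2\sqrt{\frac np}\,\log\frac p{n\varepsilon^2}.$$
For $3/7\le\alpha<1/2$ the same lemma shows a phase transition in the dimension: $t_1>t_0$ for small $\beta$, while $t_0>t_1$ for $\beta$ near $\alpha$. We do not determine the exact constant where $t_*>t_0\vee t_1$.

Since $s^2\Lambda=o(np)$, identity (2) reduces (8) to the same bounds for $\Delta/(s^2\Lambda)$. These are proved in Sections 4 and 5. Here we compare the constants.

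**Lemma 2.** *(a) $\frac4\pi(1-2\alpha)_+\le t_1^2\le2(1-2\alpha)_+$.*

*(b) If $\alpha<1/3$, then $t_1\ge\sqrt{2\ell}-\sqrt\alpha$.*

*(c) At every $t>t_1$ there is an admissible pair with $c_1>1-2\alpha$ and $c_2<\alpha$.*

*Proof.* The subharmonic function $(y^2-(t-x)_+^2)/2$ shows that $(t^2/2,0)$ is admissible at $t$. This gives the upper bound in (a).

If $t>t_1$, the rescaling $c^{-1}u(\sqrt c\,z)$ shows that $c^{-1}(1-2\alpha,\alpha)$ is admissible at $t$ for some $c<1$. The pairs admissible at $t$ form a convex set. Mixing this pair, with weight slightly below $c$, and $(t^2/2,0)$ proves (c).

Now let $\alpha<1/2$ and let $u$ satisfy (6) for $(1-2\alpha,\alpha)$. Evaluation at $t$ gives $t^2\ge1-2\alpha$. Put $r^2=4(1-2\alpha)/\pi$ and consider the harmonic function
$$U(z)=\operatorname{Re}\int_r^z\sqrt{r^2-w^2}\,dw\quad\text{on}\quad\Omega=\{x>0,\ x^2-y^2>r^2/2\}\setminus[r,\infty).$$
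It vanishes on the slit. On the hyperbola $\sqrt{r^2-z^2}=\bar z$, and $U(r/\sqrt2)=r^2/4-\pi r^2/8$, so $2U=|z|^2-(1-2\alpha)$ there. Thus $u\le U$ on $\partial\Omega$.

For $x\ge r$ and $y>0$ we have $\partial_yU=\operatorname{Re}\sqrt{z^2-r^2}\ge\sqrt{x^2-r^2}$. Hence $U\ge y^2/2$ on $\Omega\cap\{x\ge2r\}$, and $u-U$ is bounded above on $\Omega$. The Phragmén–Lindelöf principle gives $u\le U$. Since $U<0$ on $(r/\sqrt2,r)$ and $t>r/\sqrt2$, we get $t\ge r$. This completes (a).

For (b), put $\tau=\sqrt{2\ell}$. We have $t>\tau/2$, and may assume $t<\tau$. The subharmonic function $2u+\operatorname{Re}(z-\tau)^2$ is bounded above on the strip $\tau/2\le x\le\tau$ and is at most $\alpha$ on its edges. Therefore $(\tau-t)^2\le\alpha$. □

**Lemma 3.** *The function $b_*(a)$ is nonincreasing, and $a^2+b_*(a)^2$ is nondecreasing. If $b>b_*(a)$, then $(a,b)$ is strictly visible. A witness can always be taken with $x\ge a$ and $y\ge b$.*

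*Proof.* Replacing the witness by $(x\vee a,y\vee b)$ preserves (7). So does adding the same nonnegative vector to the point and its witness, which shows that $b_*$ is nonincreasing. If that vector has a positive second coordinate, the last two constraints become strict. Moving the witness slightly towards the point then makes all three strict.

Finally, rotate the point towards the second axis. Rotate the witness by the same angle, stopping if it reaches that axis. Their distance does not increase, $x^2+y^2$ is unchanged, and $y$ does not decrease. Thus (7) is preserved, and $a^2+b_*(a)^2$ is nondecreasing. □

*Proof of the comparisons in Theorem 2.* Let $\gamma=\min(1,\sqrt{2B}/t_0)$. In both branches of the definition of $t_0$,
$$\gamma^2t_0^2=B-\ell+\tfrac12(1+\gamma)^2t_0^2\le2B,\qquad \gamma\ell-B=\tfrac12\gamma(1+\gamma)t_0^2.\tag{9}$$
If $a^2+b^2=t_0^2$ and $(1+\gamma)a\le\sqrt{2\ell}$, then $(1+\gamma)(a,b)$ is a witness for $(a,b)$. By Lemma 3, it follows that $t_*\le t_0\vee t_1$ whenever
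$$(1+\gamma)(t_0\wedge t_1)\le\sqrt{2\ell}.$$
This holds in case 1, where $t_1^2\le\ell/2$, and in case 2, where $t_0^2\le\ell/2$. It holds in case 4 because $t_1^2<2\ell$ and $\gamma\to0$ as $\beta\to\alpha$.

Case 3 is contained in case 2 if $\alpha\ge1/3$. Otherwise, $(\sqrt{2\ell},0)$ is a witness for $(\sqrt{2\ell}-\sqrt B,0)$, and Lemma 2(b) gives $b_*(t_1)=0$.

In general, Lemma 3 gives $t_*^2\le(t_0\vee t_1)^2+b_*(t_0)^2$. To bound $b_*(t_0)/t_0$ we may assume $B<\ell/2$ and, by homogeneity, $2\ell=1$. Put $q=(1-t_0)^2-B$. The witness $(1,2\sqrt q)$ gives $b_*(t_0)^2\le q$ if $0\le q\le B/2$. The witness $(1,\sqrt{2q})$ gives $b_*(t_0)^2\le2q$ if $0\le q\le B$.

If $B\ge1/6$, then $q=2(t_0-1/2)^2\le\min(B/2,\,0.04\,t_0^2)$. Otherwise put $z=1/t_0-1\in(0,\sqrt3-1)$. Then
$$B/t_0^2=z^2(2+z)^2/8,\qquad q/t_0^2=z^2(4-4z-z^2)/8\in[0,\,0.06].$$
For $z\ge0.31$ we have $q\le B/2$. For $z<0.31$ we have $q\le B$ and $2q\le0.07\,t_0^2$. □

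## 4 Lower Bound

We apply Lemma 1(b) to two priors. The first hides the direction of $L$, and the second hides its sign.

**Proposition 1.** *Under (5), $\liminf\Delta/(s^2\Lambda)\ge t_0^2$.*

*Proof.* Fix $0<t<t_0$ and draw $w$ uniformly from $\{\pm p^{-1/2}\}^p$. In each of $s$ disjoint blocks of $N=\lfloor n/s\rfloor$ indices, give one uniformly chosen index the shift $t\sqrt\Lambda\,w$.

Given $w$, the likelihood ratio of a block against pure noise is $R=N^{-1}\sum_jR_j$. Under pure noise the $R_j$ are independent copies of $\exp(t\sqrt\Lambda Z-t^2\Lambda/2)$, with $Z\sim\mathcal N(0,1)$. Subadditivity and concavity of $x^\gamma$ give
$$\mathbb ER^{1+\gamma}=\mathbb E[R_1R^\gamma]\le1+N^{-\gamma}n^{\gamma(1+\gamma)t^2/2}.$$
Also $\mathbb E[R\log R]\le\gamma^{-1}\log\mathbb ER^{1+\gamma}$. By (9), the mutual information $I$ between $w$ and $\Theta+\Xi$ satisfies
$$I/p\le n^{B-\gamma\ell+\gamma(1+\gamma)t^2/2+o(1)}\to0.$$
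The coordinates of $w$ are independent, so their individual informations sum to at most $I$. Pinsker's inequality then gives $\mathbb E\|\mathbb E[w\mid\Theta+\Xi]\|^2\le2I/p$. Since $L=st\sqrt\Lambda\,w$, we obtain $\Delta\ge(1-o(1))s^2t^2\Lambda$. □

The second prior is obtained by duality, in the spirit of Polyanskiy and Wu (2019).

**Proposition 2.** *Under (5), $\liminf\Delta/(s^2\Lambda)\ge t_1^2$.*

*Proof.* Fix $0<t<t_1$, and put $t_n=t\sqrt\Lambda$ and $\omega(x)=\phi(x)+\varepsilon e^{-|x|}$. For a continuous, compactly supported $g:\mathbb R\to\mathbb R$, let $G=g*\phi$ and
$$\|g\|_n=\Big(\frac n{s^2}\int g^2\omega\Big)^{1/2}+\sup_{x\in\mathbb R}\frac{|G(x)|}{1+|x|}.$$
We claim that for large $n$, every such $g$ satisfies $|G(t_n)|\le\Lambda^{-2}\|g\|_n$.

Otherwise, along a subsequence, there are $g_n$ with $\|g_n\|_n=1$ and $|G_n(t_n)|>\Lambda^{-2}$. Each $G_n$ is entire, and the Cauchy–Schwarz inequality gives
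$$|G_n(x+iy)|^2\le e^{y^2}\frac{s^2}n\int\frac{\phi(r-x)^2}{\omega(r)}\,dr\le e^{y^2}\min\Big(\frac{s^2}ne^{x^2},\,Cse^{|x|}\Big).$$
The subharmonic functions $u_n(z)=\Lambda^{-1}\log|G_n(z\sqrt\Lambda)|$ thus satisfy (6) for $(1-2\alpha,\alpha)$, up to locally uniform errors $o(1)$.

The upper semicontinuous regularization $u$ of $\limsup u_n$ is subharmonic (Ransford, 1995, Section 3.4). It satisfies $u(t)\ge0$ and the last inequality in (6). On a half-disc with real diameter, the two-constants theorem bounds $u_n$ by $o(1)$ plus a constant times the harmonic measure of the semicircle. Hence $u\le0$ on $\mathbb R$. This contradicts $t<t_1$ and proves the claim.

By the Hahn–Banach and Riesz theorems, there are a function $f$ and a signed measure $\nu$ with $G(t_n)=\int gf+\int G\,d\nu$ for all $g$, and
$$\frac{s^2}n\int\frac{f^2}\omega\le\Lambda^{-4},\qquad\int(1+|x|)\,d|\nu|\le\Lambda^{-2}.$$
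In particular, $\phi*(\delta_{t_n}-\nu)=f$. Let a check denote reflection about zero, and define the nonnegative measure
$$\lambda=\delta_{t_n}-\nu+|\nu|+|\check\nu|+\Lambda^{-1}e^{-|x|}dx.$$
Fix a small $\eta>0$. Let $\Pi_+$ be the probability measure obtained from $(1-\eta)\varepsilon\lambda$ by adding an atom at zero, and let $\Pi_-=\check\Pi_+$. The densities $\phi*\Pi_\pm$ are at least $c\,\omega/\Lambda$ and differ by $(1-\eta)\varepsilon(f-\check f)$. Their $\chi^2$-divergence is therefore $O(\Lambda^{-3}/n)$.

Draw a fair sign. Draw the first coordinates of the $\theta_i$ independently from the corresponding $\Pi_\pm$, and set the other coordinates to zero. The two laws of $\Theta+\Xi$ are at total variation distance $o(1)$. With probability tending to one, at most $s$ shifts are nonzero and the first coordinate of $L$ is within $\eta st_n$ of $\pm(1-\eta)st_n$. Conditioning each prior on this event leaves the distance $o(1)$. Hence $\Delta\ge(1-o(1))(1-2\eta)^2s^2t_n^2$. □

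## 5 Upper Bound

We first turn (6) into an estimating function. We use the one-dimensional case of the extension theorem of Ohsawa and Takegoshi (1987): if $\varphi$ is subharmonic on $\mathbb C$ and $\varphi(z_0)=0$, there is an entire $F$ such that, for a universal $C$,
$$F(z_0)=1,\qquad\int_{\mathbb C}|F|^2e^{-\varphi}(1+|z-z_0|^2)^{-2}\le C.\tag{10}$$

**Lemma 4.** *For every $t>t_1$ there is $\eta_0>0$ with the following property. For fixed integers $k,m$ and large $n$, there is $J:\mathbb R_+\to[0,1]$ with*
$$r(1-J(r))\le t\sqrt\Lambda\quad(r\ge0),\qquad J(r)\le r^{2m}\quad(r\le1).$$
*Moreover, on each Euclidean space $V$ of dimension at most $k$, with standard Gaussian vector $Z$, there is $g_V:V\to V$ such that $\mathbb Eg_V(z+Z)=zJ(\|z\|)$ and*
$$\|g_V(x)\|\le\|x\|+n^{(\alpha-\eta_0)/2},\qquad\sup_{\|z\|\le1}\mathbb E\|g_V(z+Z)\|^2\le n^{2\alpha-1-\eta_0}.$$

*Proof.* Choose $t'>t_1$ and $\eta>0$ with $t'\sqrt{1+4\eta}<t$. Take $u,c_1,c_2$ at $t'$ from Lemma 2(c), and apply (10) with $\varphi=\Lambda u$ and $z_0=t'$. The sub-mean inequality on discs of radius $1/(\Lambda(1+|z|))$ gives
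$$|F(z)|^2\le C\Lambda^2(1+|z|)^6\exp\big\{\tfrac\Lambda2\big(y^2+\min(x^2-c_1,c_2)\big)\big\}.$$
The maximum principle in a strip gives $u\le C|y|$ for $|y|\le1$. Consequently, we also have $|F(z)|^2\le C\Lambda^2(1+|z|)^4$ for $|y|\le1/\Lambda$. Define
$$q(z)=F(z)\overline{F(\bar z)}\,e^{-\eta\Lambda(z-t')^2/2},\qquad J_0(w)=\frac1{c_0}\int_0^wz^{2m+1}\big(q(z)+q(-z)\big)\,dz,$$
where $c_0$ makes $J_0(+\infty)=1$. On $\mathbb R$ we have $q\ge0$. By Cauchy's estimate, $q\ge1/2$ on an interval of length $c\Lambda^{-2}$ around $t'$, so $c_0\ge c\Lambda^{-2}$.

The function $J_0$ is even and entire, and increases from 0 to 1 on $\mathbb R_+$. For large $n$, the Gaussian factor gives $\sup_{x\ge0}x(1-J_0(x))\le t'+o(1)$, and $J_0(x)\le x^{2m}$ on a fixed neighbourhood of zero. Thus $J(r)=J_0\big(r/\sqrt{(1+4\eta)\Lambda}\big)$ has the stated properties.

After absorbing polynomial factors,
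$$|J_0'(z)|\le\Lambda^C\exp\big\{\tfrac\Lambda2\big((1+2\eta)y^2+\min(x^2-c_1,c_2)\big)-x^2\big\}.$$
Integrate along the real axis, either from $0$ or from the nearer of $\pm\infty$, and then vertically. This yields
$$|J_0(z)|\le\Lambda^Ce^{\frac\Lambda2((1+3\eta)y^2+x^2-c_1)},\qquad|1-J_0(z)|\le\Lambda^Ce^{\frac\Lambda2((1+3\eta)y^2+c_2)-x^2}.$$

Now let $z=x+iy$ with $x,y\in V$. The number $w=\sqrt{z^\top z}$ satisfies $\|x\|^2-\|y\|^2\le(\operatorname{Re}w)^2\le\|x\|^2$ and $|\operatorname{Im}w|\le\|y\|$. For some fixed $\zeta>0$, the entire map $G(z)=zJ(w)$ therefore obeys
$$\|G(z)\|\le\Lambda^Cn^{-c_1/2}e^{(1-\zeta)\|z\|^2/2},\qquad\|z-G(z)\|\le\Lambda^Cn^{c_2/2}e^{(1-\zeta)\|y\|^2/2}.$$
Put $g_V(x)=\mathbb EG(x+iZ)$, which is real. The mean value property gives $\mathbb Eg_V(z+Z)=G(z)$. The second bound gives $\|g_V(x)-x\|\le\Lambda^Cn^{c_2/2}$. Shifting the contour of integration to real part $x/2$ and using the first bound gives
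$$\|g_V(x)\|\le e^{\|x\|^2/8}\,\mathbb E\|G(x/2+iZ)\|\le\Lambda^Cn^{-c_1/2}e^{(2-\zeta)\|x\|^2/8}.$$
Any positive $\eta_0<\min(c_1-1+2\alpha,\ \alpha-c_2)$ now works. □

The main argument bounds the Bayes risk under an arbitrary prior. We split the posterior error into a part described by few bits and a part that is nearly orthogonal to every fixed direction. Lemma 4 controls the first part, and (7) controls the second. Revealing a little information to weaken correlations is the idea behind the pinning lemmas of Montanari (2008) and Raghavendra and Tan (2012). Averaging the chain rule over the sample size follows Yang and Barron (1999).

Two standard facts will be used. First, by sufficiency, an observation $X\sim\mathcal N(\vartheta,I)$ can be *split* by randomization into independent copies $X^i\sim\mathcal N(\vartheta,I/w_i)$, for any positive weights summing to one. Second, if $\operatorname{KL}(P\|Q)\le I$, then
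$$(\mathbb E_Pf-\mathbb E_Qf)^2\le2I(\mathbb E_Pf^2+\mathbb E_Qf^2),\qquad\mathbb E_Pf\le I+\log\mathbb E_Qe^f.\tag{11}$$
The first inequality follows from Cauchy–Schwarz and the comparison of Hellinger distance with KL. The second is the Donsker–Varadhan inequality.

**Proposition 3.** *Under (5), $\limsup\Delta/(s^2\Lambda)\le t_*^2$.*

*Proof.* Fix $r>t_*$ and an integer $k$. By Lemma 3, the point $(a,\sqrt{r^2-a^2})$ is strictly visible for each $a\le t_1$. Strict visibility is an open condition. By compactness, there are $t\in(t_1,r)$ and a finite set $\mathcal V$ of strictly visible points with positive second coordinates such that
$$\text{for each }a\in[0,t],\quad(a,\sqrt{r^2-a^2})\ \text{ dominates a point of }\mathcal V\text{ coordinatewise}.\tag{12}$$
Take $\eta_0$ from Lemma 4, fix $0<\eta<\min(\eta_0,B)/4$, and put $\rho=n^{-\eta}$. The integer $m$ will be a sufficiently large constant.

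We say that an event is *overwhelming* if its complement has probability $O(n^{-K})$ for every $K$. Such complements contribute negligibly to expectations of variables with polynomially bounded moments.

*Step 1: bounded shifts.* Split each $Y_i$ into $Y_i^0$ and $Y_i^1$, with weights $1-1/\Lambda$ and $1/\Lambda$. With overwhelming probability, all noise vectors in the second sample have norm at most $D=\sqrt\Lambda(\sqrt p+\Lambda)$. Let $S$ consist of those $i$ for which $\|Y_i^1-Y_j^1\|>2D$ for more than $n/2$ indices $j$. On that event, $S\subset\mathcal O$ and $\|\theta_i\|\le4D$ for $i\notin S$.

The statistic $\sum_{i\in S}(Y_i^0-\widehat\mu_{\rm TM})$ estimates $\sum_{i\in S}\theta_i$ with $\mathbb L_2$ error $o(s)$ on that event. Given the second sample, the remaining $Y_i^0$ follow (1) with noise variance $1+o(1)$ and sample size $(1-o(1))n$. To control the exceptional event, project the final estimate of $L$ on the ball of radius $n$ around $\widehat L_{\rm TM}$, and use (3) and (4).

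By Lemma 1(a), it thus suffices to bound the minimax risk for $L$ under the restriction $\max_i\|\theta_i\|\le4D$. Note that $D^2=n^{\beta+o(1)}$.

*Step 2: reduction to a prior.* This minimax risk is the supremum of the Bayes risks over finitely supported priors. For a finite parameter set, this is the usual minimax theorem. In general, fix one parameter, with law $P_0$. The estimators whose risk is at most a given number, both there and at a second parameter, form a bounded convex subset of $\mathbb L_2(P_0)$. It is closed by Fatou's lemma, hence weakly compact, and the finite intersection property applies.

Fix a finitely supported prior on $(\mu,\Theta,\mathcal O)$. All bounds below are uniform in this prior. Randomly permuting the indices can only increase the Bayes risk, so we assume that they have been permuted. For a fixed set $A$ of at least $n/\Lambda$ indices, sampling without replacement gives
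$$\mathbb E\Big\|\frac n{|A|}\sum_{i\in A}\theta_i-L\Big\|^2\le16\Lambda sD^2=o(s^2).\tag{13}$$

Compute the trimming estimators $\widehat\mu_0$ and $\widehat L_0$ from the first $n_0=\lceil n/\Lambda\rceil$ observations. By (3) and (4), the error $\mu-\widehat\mu_0$ has bounded moments of all orders. Its norm is at most $n^{-c}$ with overwhelming probability, for some $c>0$.

Project $L/s$ on the ball of radius $\Lambda^2$ around $n\widehat L_0/(n_0s)$, and round the result to a 1-net of that ball. Call the rounded vector $T$. Given the first $n_0$ observations, it takes at most $(3\Lambda^2)^p$ values. By (3), (4) and (13),
$$\mathbb E\|T-L/s\|^2=O(1).\tag{14}$$

*Step 3: revealing a few bits.* For the analysis only, run the following procedure at each time $j=n_0,\dots,2n_0-1$. Condition on $\mathcal F_j=\sigma(Y_1,\dots,Y_j)$ and on all answers revealed so far, and let $\bar T$ be the conditional mean of $T$. If, for some unit vector $u$, the event
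$$\{\langle T-\bar T,u\rangle>\rho^2\}$$
has conditional probability $q>e^{-\Lambda^2}$, reveal whether it occurs. Choose among such events by a fixed ordering of the subsets of the net. Update the conditional law and repeat. Since $q<1$, each answer shrinks a finite support, so the procedure stops.

Let $W_j$ denote all answers up to the end of round $j$, and let $\mathcal H_j=\sigma(\mathcal F_j,W_j)$. An answer has conditional entropy at most $q\log(e/q)\le q(1+\Lambda^2)$. It lowers the expected conditional variance of $T$ by at least $q\rho^4$. The total decrease of this variance, through answers and observations, is at most $\Lambda^4$. Hence the expected sum of the entropies of all answers is at most $(1+\Lambda^2)\Lambda^4\rho^{-4}$.

This sum bounds $\sum_jI(W_j;Y_{j+1}\mid\mathcal F_j)$, because
$$H(W_{j+1}\mid\mathcal F_{j+1})=H(W_j\mid\mathcal F_j)-I(W_j;Y_{j+1}\mid\mathcal F_j)+H(W_{j+1}\mid W_j,\mathcal F_{j+1}).$$
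Likewise, the chain rule and orthogonality of martingale increments give
$$\sum_jI(T;Y_{j+1}\mid\mathcal H_j)\le p\log(3\Lambda^2),\qquad\sum_j\mathbb E\big\|\mathbb E[T\mid\mathcal H_j,Y_{j+1}]-\mathbb E[T\mid\mathcal H_j]\big\|^2\le\Lambda^4.$$
Fix a $j$ at which each of the three summands is at most four times its average, and drop the subscript $j$. Put
$$v_1=\mathbb E[T\mid\mathcal H]-\mathbb E[T\mid\mathcal F],\qquad v_2=T-\mathbb E[T\mid\mathcal H],\qquad X=Y_{j+1}-\widehat\mu_0=\vartheta+\xi_{j+1},$$
where $\vartheta=\theta_{j+1}+\mu-\widehat\mu_0$. Then $\|v_1\|,\|v_2\|\le2\Lambda^2$, and
$$I(W;X\mid\mathcal F)\le n^{4\eta-1+o(1)},\quad I(T;X\mid\mathcal H)\le\varepsilon n^{-B+o(1)},\quad\mathbb E\|\mathbb E[v_2\mid\mathcal H,X]\|^2\le n^{-1+o(1)}.\tag{15}$$

Let $\sigma^2=\mathbb E\|v_1\|^2+\mathbb E\|v_2\|^2=\operatorname{mmse}(T\mid\mathcal F)$. By (14), the Bayes risk for $L$ is at most $s^2(\sigma+O(1))^2$.

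Write $\mathbb E_1$ and $\mathbb P_1$ for conditioning on the event $j+1\in\mathcal O$, which has probability $\varepsilon$. Given $(\mathcal F,L,\mu)$, its probability is at most $s/(n-j)$. Thus $\mathbb E_1\le(1+o(1))\mathbb E$ on nonnegative functions of $(\mathcal F,L,\mu)$. The vectors $v_1,v_2$ are functions of $(\mathcal F,L)$, and the indices after $j$ are conditionally exchangeable. Using (13) and (14), we obtain
$$\sigma^2=\mathbb E\langle v_1+v_2,T\rangle=\mathbb E_1\langle v_1,\vartheta\rangle+\mathbb E_1\langle v_2,\vartheta\rangle+O(\sigma).\tag{16}$$
Set $e_i=v_i/\|v_i\|$, using a fixed unit vector if $v_i=0$, and define
$$a_\vartheta=\min\big(|\langle e_1,\vartheta\rangle|/\sqrt\Lambda,\ t\big).$$

*Step 4: the term with $v_1$.* Given $\mathcal F$, draw $k-1$ further independent copies of $v_1$. Let $V$ be the span of all $k$ vectors and $\Pi_V$ the projection on it. Apply (11) to
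$$f=\langle v_1,g_V(\Pi_VX)\rangle.$$
Here $P$ is the true law, and under $Q$ the variable $W$ is replaced by a conditionally independent copy given $\mathcal F$. Under either law, Lemma 4 gives
$$\mathbb Ef^2\le n^{o(1)}\big(n^{2\alpha-1-\eta_0}+\varepsilon n^{\alpha-\eta_0}+\varepsilon n^\beta\big)=n^{2\alpha-1-\min(\eta_0,B)+o(1)}.$$
By (15) and the choice of $\eta$, we get $\mathbb E_Pf-\mathbb E_Qf=o(\varepsilon)$.

Inliers contribute $o(\varepsilon)$ to each expectation when $m$ is large, since $J(x)\le x^{2m}$ for $x\le1$. Thus, under either law,
$$\varepsilon^{-1}\mathbb Ef=\mathbb E_1\langle v_1,\vartheta\rangle-\mathbb E_1\langle v_1,h\rangle+o(1),\qquad h=\big(1-J(\|\Pi_V\vartheta\|)\big)\Pi_V\vartheta,$$
and $\|h\|\le t\sqrt\Lambda$.

Under $Q$ the first term vanishes. In the second, symmetry lets us replace $v_1$ by the average of the $k$ centred copies, as in Maurey's sampling argument. Its absolute value is therefore at most $2t\sigma\sqrt{\Lambda/k}$. Under $P$ we use $\langle v_1,h\rangle\le\|v_1\|a_\vartheta\sqrt\Lambda$. Hence
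$$\mathbb E_1\langle v_1,\vartheta\rangle\le\sqrt\Lambda\,\mathbb E_1\big[\|v_1\|a_\vartheta\big]+2t\sigma\sqrt{\Lambda/k}+o(1).\tag{17}$$

*Step 5: an alarm.* Put $e=e_2$ if $\|v_2\|\ge\rho$ and $|\langle e_1,v_2\rangle|\le\rho^2$, and put $e=0$ otherwise. Then $|\langle e_1,e\rangle|\le\rho$. Let $\mathbb E'$ integrate over a conditionally independent copy $(e_2',e')$ of $(e_2,e)$ given $\mathcal H$. Because the procedure of Step 3 has stopped,
$$N(z):=\big(\mathbb E'\langle e',z\rangle^{2m}\big)^{1/2m}\le2\rho\|z\|\qquad\text{for all }z.$$

Split $X$ into $2m^2+m+1$ auxiliary copies of variance $\Lambda$ and a main copy $X^0$ of variance $1+o(1)$. From $2m$ auxiliary copies, form
$$U=\mathbb E'\prod_{i=1}^{2m}\langle e',X^i\rangle.$$
Given $(\mathcal H,\vartheta)$, its mean is $N(\vartheta)^{2m}$. With a second independent copy $e''$, Minkowski's inequality bounds its second moment:
$$\mathbb E'\mathbb E''\big(\langle e',\vartheta\rangle\langle e'',\vartheta\rangle+\Lambda\langle e',e''\rangle\big)^{2m}\le\big(N(\vartheta)^2+2\Lambda\rho\big)^{2m}.$$
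By Chebyshev's inequality, for large $n$ the event $U>\rho^{m/2}/2$ has probability at most $\rho^{m/2}$ if $\|\vartheta\|\le1$. It has probability at least $1-\rho^{1/3}$ if $N(\vartheta)^2\ge\sqrt\rho$.

Perform this test $m$ times on disjoint groups of copies. Let $X^*$ be one more auxiliary copy. Set $\chi=1$ if one of the $m$ statistics exceeds its threshold, or if
$$\mathbb E'\exp\big(|\langle e_2',X^*\rangle|/\sqrt\Lambda\big)>\exp(\Lambda^2).$$
Otherwise set $\chi=0$. For $m$ large, the preceding bounds and Markov's inequality give
$$\mathbb P(\chi=1,\ j+1\notin\mathcal O)\le n^{-10},\qquad\mathbb E\big[(1-\chi)\min(1,N(\vartheta)^{2m})\big]\le n^{-10}.\tag{18}$$

The alarm depends only on $\mathcal H$, $X$ and independent randomization. Also $\mathbb E[\chi\|X\|^2]\le\varepsilon n^{\beta+o(1)}$. The last bound in (15) therefore yields
$$|\mathbb E[\chi\langle v_2,X\rangle]|\le\big(\varepsilon n^{\beta-1+o(1)}\big)^{1/2}=o(\varepsilon).$$
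Inliers contribute $o(\varepsilon)$ by (18), and $\mathbb E_1|\langle v_2,\xi_{j+1}\rangle|=O(\sigma)$. Hence
$$\mathbb E_1[\chi\langle v_2,\vartheta\rangle]=O(\sigma)+o(1).\tag{19}$$

*Step 6: very large projections.* From now on, $Q$ replaces $T$ by a conditionally independent copy given $\mathcal H$. Let
$$f=(1-\chi)\big(|\langle e_2,X^*\rangle|/\sqrt\Lambda-2\Lambda^2\big)_+.$$
The definition of the alarm gives $\mathbb E_Q\exp(f)\le1+\exp(-\Lambda^2)$. By (11) and (15), $\mathbb E_1f\le n^{-B+o(1)}$ under $P$. Since $\langle e_2,X^*-\vartheta\rangle\sim\mathcal N(0,\Lambda)$, it follows that
$$\mathbb E_1\big[(1-\chi)\|v_2\|(|\langle e_2,\vartheta\rangle|-\Lambda^3)_+\big]=o(1).$$
If $e\ne e_2$, then either $\|v_2\|<\rho$ or an event of probability at most $2\exp(-\Lambda^2)$ has occurred. Therefore
$$\mathbb E_1[(1-\chi)\langle v_2,\vartheta\rangle]\le\mathbb E_1\big[(1-\chi)\|v_2\|\min(|\langle e,\vartheta\rangle|,\Lambda^3)\big]+o(1).\tag{20}$$

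*Step 7: visible shifts are rare.* Fix $(a,b)\in\mathcal V$, with a strict witness satisfying $x\ge a$ and $y\ge b>0$. Write $d^2<M$ for the two sides of (7). Define
$$\mathcal A=\{|\langle e_1,X^0\rangle|\ge x\sqrt\Lambda,\ |\langle e,X^0\rangle|\ge y\sqrt\Lambda\},$$
$$\mathcal B=\{\chi=0,\ |\langle e_1,\vartheta\rangle|\ge a\sqrt\Lambda,\ |\langle e,\vartheta\rangle|\ge b\sqrt\Lambda\}.$$
Using the $m$ remaining auxiliary copies, put
$$f=(1-\chi)\mathbb 1_{\mathcal A}\prod_{i=1}^m\Big(1-\sqrt2\,\exp\big(-\langle e,X^i\rangle^2/2\Lambda\big)\Big).$$
On $\mathcal A$ the vector $e$ has unit norm. The product is bounded by 1 in absolute value, and its conditional mean is
$$\Psi=\big(1-\exp(-\langle e,\vartheta\rangle^2/4\Lambda)\big)^m\in\big[0,\ \min(1,\langle e,\vartheta\rangle^{2m})\big].$$
By (18), $0\le\mathbb E_Qf\le n^{-10}$.

Under either law, $\mathbb Ef^2\le\mathbb P(\mathcal A,\chi=0)$. We cover this event by three cases.

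- If $|\langle e,\vartheta\rangle|>1$, then $\Psi\ge n^{-o(1)}$. This case contributes at most $n^{o(1)}\mathbb Ef$.
- Outliers with $|\langle e,\vartheta\rangle|\le1$ contribute at most $\varepsilon n^{-y^2/2+o(1)}$.
- Inliers contribute at most $n^{-(x^2+y^2)/2+o(1)}+n^{-10}$, because $|\langle e_1,e\rangle|\le\rho$.

Inserting these bounds into (11) and using (15), we find
$$(\mathbb E_Pf)^2\le\varepsilon n^{-B+o(1)}\big(\mathbb E_Pf+\varepsilon n^{-y^2/2}+n^{-(x^2+y^2)/2}+n^{-10}\big).$$
Since $\varepsilon=n^{-\ell+o(1)}$, this gives $\mathbb E_Pf\le\varepsilon n^{-M/2+o(1)}$.

On $\mathcal B$, the factor $\Psi$ is bounded away from zero, and $\mathcal A$ has conditional probability at least $n^{-d^2/2-o(1)}$. As $\Psi\ge0$ everywhere, $\mathbb E_Pf\ge n^{-d^2/2-o(1)}\mathbb P(\mathcal B)$. Thus
$$\mathbb P_1(\mathcal B)\le n^{-(M-d^2)/2+o(1)},$$
which is polynomially small.

*Step 8: conclusion.* By (12), outside the finitely many events $\mathcal B$ we have $(1-\chi)|\langle e,\vartheta\rangle|\le\sqrt{\Lambda(r^2-a_\vartheta^2)}$. These events contribute $o(1)$ to the right side of (20). Combining (16), (17), (19) and (20) gives
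$$\sigma^2\le\sqrt\Lambda\,\mathbb E_1\Big[\|v_1\|a_\vartheta+\|v_2\|\sqrt{r^2-a_\vartheta^2}\Big]+2t\sigma\sqrt{\Lambda/k}+O(\sigma+1).$$
By the Cauchy–Schwarz inequality, the expectation is at most
$$r\,\mathbb E_1\big(\|v_1\|^2+\|v_2\|^2\big)^{1/2}\le(1+o(1))\,r\sigma.$$
Hence $\sigma\le(r+2t/\sqrt k+o(1))\sqrt\Lambda$, uniformly in the prior. Letting $k\to\infty$ and then $r\downarrow t_*$ proves the proposition. Together with Propositions 1 and 2, this completes the proof of Theorem 2. □
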